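# Differentially Private Formation Control with a Sharp, Connectivity-Free Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that protect their trajectories with differential privacy incur formation error, and the bounds of Hawkins and Hale on this error grow without limit as algebraic connectivity falls. This paper keeps their Gaussian mechanism and their mean dynamics, and lets each agent add a filtered copy of its own privacy noise to its control input. On every connected undirected graph with step size $\gamma<1/d_{max}$, a second-order filter built from local data gives steady-state error at most $\frac{\sqrt2\gamma}{N}\sum_j\sigma_j^2(\sum_i w_{ij}^2)^{1/2}$. Here $\sigma_j^2$ are the noise variances and $w_{ij}$ the edge weights, and the constant $\sqrt2$ is sharp. We also find the best filters and their exact error. We then consider all causal implementations whose private randomness is independent across agents and affects the inputs only through the messages. When error is measured against the non-private protocol under worst-case causal disturbances, the best filters are optimal in this class. Optimality is exact under Kullback–Leibler privacy, and holds up to a factor $1+o(1)$ under $(\epsilon,\delta)$-differential privacy as $\delta\to0$ with $\epsilon$ fixed.

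## I. Introduction

A team of vehicles holds a formation by exchanging positions, and a record of those positions can reveal where each vehicle has been. Differential privacy [3] limits such disclosure by randomizing what is shared. Its trajectory-level form [4] does so for an entire signal. The added noise enters the feedback loop, so a designer needs to know how much accuracy privacy must cost.

Hawkins and Hale [1] studied this question for $N$ agents that run a Laplacian formation protocol with step size $\gamma$ and edge weights $w_{ij}$. Agent $j$ adds white Gaussian noise of variance $\sigma_j^2$ to its transmissions. Their main theorem states that the steady-state error obeys

$$e_{ss}\le\frac{\gamma(N-1)^2\max_j\sigma_j^2}{N\lambda_2(2-\gamma\lambda_2)},\tag{1}$$

where $\lambda_2$ is the algebraic connectivity. Their later work [2] characterizes the error by a Lyapunov equation and gives the best explicit bound we know for this problem. In one dimension and without process noise, it reads

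$$e_{ss}\le\frac{\gamma\sum_j\sigma_j^2\left(\sum_iw_{ij}^2-d_j^2/N\right)}{N\lambda_2(2-\gamma\lambda_2)},\tag{2}$$

where $d_j$ is the weighted degree. Exact expressions for the error of this protocol also follow from work on noisy consensus [9], [10]. Other private protocols protect initial states [5], [6] or formation offsets [7], or use a different adjacency relation on trajectories [8].

In this paper, each agent also feeds back a filtered copy of its own noise. The privacy mechanism, the mean trajectory and the response to disturbances are those of [1]. For every connected undirected graph and every $\gamma<1/d_{max}$, we obtain

$$e_{ss}\le\frac1N\sum_j\sigma_j^2\,r_j\sqrt{2-r_j^2},\qquad r_j=\gamma\Big(\sum_iw_{ij}^2\Big)^{1/2}.\tag{3}$$

This bound is sharp, does not involve $\lambda_2$, and never exceeds the average noise variance. On a cycle with fixed weights and step size, (1) has order $N^3$, (2) has order $N^2$, and the true error of the protocol in [1] has order $N$. The bound (3) is constant.

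We also compute the least error over all filters on each graph, and prove a matching lower bound on worst-case error. The lower bound covers the implementations of Definition 3, which may use nonlinear, time-varying controllers and non-Gaussian, interactive mechanisms. It is exact under Kullback–Leibler privacy and asymptotically exact as $\delta\to0$ under $(\epsilon,\delta)$-privacy.

Feeding back one's own noise is an established idea in quantization. Frasca et al. [11] let each node use its own transmitted value in the consensus update, and Zheng et al. [12] optimize memoryless feedback gains for graph filters. The rule of [11] already removes the dependence on $\lambda_2$ for small steps. However, its error is at least linear in the degree, whereas (3) grows like the square root of the degree. Moreover, no memoryless rule has bounded error over all admissible graphs and step sizes (Remark 4).

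Our filter optimization uses Szegő's extremal principle [14], as in classical noise shaping [13]. The lower bound uses the product structure of transcripts from communication complexity [16] and a correlation test in the spirit of fingerprinting arguments [15]. For a static high-dimensional query and small $\delta$, asymptotic optimality of Gaussian noise among additive mechanisms was shown in [17].

Section II collects background, and Section III states the problem. Section IV constructs and analyzes the filters. Section V proves the lower bound, Section VI gives design guidelines, and Section VII concludes.

## II. Background and Preliminaries

### A. Graph Theory Background

Let $\mathcal G$ be a simple undirected graph on $N\ge2$ nodes. Its weights satisfy $w_{ij}=w_{ji}>0$ on edges and $w_{ij}=0$ elsewhere. Write $A=(w_{ij})$, let $a_j$ be column $j$ of $A$, and set $d_j=\sum_iw_{ij}$ and $d_{max}=\max_jd_j$. The Laplacian $L=\mathrm{diag}(d_j)-A$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N\le2d_{max}$. The following assumption, also made in [1], is in force throughout.

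**Assumption 1.** The graph $\mathcal G$ is connected and $0<\gamma<1/d_{max}$.

Let $P=I-\gamma L$ and $\Pi=I-\frac1N\mathbf 1\mathbf 1^T$. The eigenvalues of $P$ on $\mathbf 1^\perp$ lie in $(-1,1)$. The numbers $p_j=1-\gamma d_j$ and $r_j=\gamma\|a_j\|$ lie in $(0,1)$. For the standard basis vector $\mathbf e_j$,

$$P\mathbf e_j=p_j\mathbf e_j+\gamma a_j.\tag{4}$$

### B. Differential Privacy Background

Agent $j$ fixes $b_j>0$. Two of its trajectories are *adjacent* if their difference has $\ell_2$ norm at most $b_j$.

**Definition 1 (Differential Privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P[\mathcal M(x)\in\mathcal S]\le e^\epsilon\,\mathbb P[\mathcal M(x')\in\mathcal S]+\delta$ for all adjacent $x,x'$ and all measurable $\mathcal S$. △

Iterating this inequality along a line segment gives *group privacy*. For an integer $\ell\ge1$ and trajectories within distance $\ell b_j$, the inequality holds with parameters $\ell\epsilon$ and

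$$\delta^{(\ell)}=\delta\,\frac{e^{\ell\epsilon}-1}{e^\epsilon-1}.$$

**Definition 2 (Kullback–Leibler Privacy).** A mechanism is KL-private at level $\kappa$ if $D_{KL}(\mathcal M(x)\|\mathcal M(x'))\le1/(2\kappa^2)$ for all adjacent $x,x'$. △

Zero-concentrated differential privacy with parameter $1/(2\kappa^2)$ implies this property [18].

Let $Q$ be the standard normal tail function. For $\epsilon>0$ and $\delta\in(0,\frac12)$, put

$$K_\delta=Q^{-1}(\delta),\qquad\kappa(\delta,\epsilon)=\frac{K_\delta+\sqrt{K_\delta^2+2\epsilon}}{2\epsilon}.$$

We write $\kappa_j=\kappa(\delta_j,\epsilon_j)$ and $\sigma_j=\kappa_jb_j$.

**Lemma 1 (Gaussian Mechanism [4]).** Adding i.i.d. $\mathcal N(0,\sigma_j^2)$ noise to the trajectory of agent $j$ is $(\epsilon_j,\delta_j)$-differentially private. ■

This mechanism is also KL-private at level $\kappa_j$, because its divergence is $\|x-x'\|^2/(2\sigma_j^2)$.

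## III. Problem Formulation

**Problem 1.** Given $\mathcal G$, $\gamma$ and the privacy parameters of the agents:

1. Implement the Laplacian formation protocol privately, with an error bound that does not deteriorate as the network grows or loses connectivity.
2. Determine the least error that a private implementation can have. △

**Remark 1.** As in [1], we treat one spatial coordinate. Running the controller in each of several coordinates multiplies its error by their number.

### A. Multi-agent Formation Control

Let $x_j(k)$ be the position of agent $j$ minus its place in a reference formation. The agents are in formation exactly when $\Pi x(k)=0$. They move according to

$$x(k+1)=x(k)+u(k)+n(k),$$

where $u$ is the control input and $n$ is a disturbance. The model of [1] has $n=0$, and [2] takes $n$ to be process noise.

The non-private protocol is $u=-\gamma Lx$. With the same initial state and the same realized disturbance, it produces the trajectory $x^\circ(k+1)=Px^\circ(k)+n(k)$. The error caused by privacy, $\xi=\Pi(x-x^\circ)$, therefore satisfies

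$$\xi(k+1)=P\xi(k)+\Pi\big(u(k)+\gamma Lx(k)\big),\qquad\xi(0)=0.\tag{5}$$

### B. Private Communications

**Definition 3 (Implementation).** The agents hold independent private random seeds. At time $k$, agent $j$ does the following.

1. It publishes a real vector as a message. The message is a measurable function of $x_j(0),\dots,x_j(k)$, its seed, and all messages from earlier times.
2. It applies an input $u_j(k)$. The input is a measurable function of $x_j(0),\dots,x_j(k)$ and all messages up to time $k$.

The collection $m$ of messages is the *transcript*. An implementation is private for agent $j$, in the sense of Definition 1 or 2, if the map from $x_j$ to $m$ is private for every fixed choice of the other trajectories. △

A seed affects the inputs only through messages, so an agent cannot steer its state using privacy noise that it has not yet released. Randomized controllers are included if they publish their random bits. The definition lets every agent hear every message, although our protocol uses only messages from neighbors.

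### C. Private Formation Control

The steady-state error of [1] is

$$e_{ss}=\limsup_{k\to\infty}\tfrac1NE\|\Pi x(k)\|^2\qquad\text{with }n=0.$$

Agents could make $e_{ss}$ zero by moving to fixed points and ignoring each other, but they would then no longer be running the protocol. To compare arbitrary implementations, we use the worst-case error

$$e_{wc}=\limsup_{k\to\infty}\ \sup_{x(0),\,n}\ \tfrac1NE\|\xi(k)\|^2.$$

The initial state and disturbance may use randomness independent of the seeds, and $n(k)$ may depend on states, messages and inputs up to time $k$. We set $e_{wc}=\infty$ if the supremum is infinite at some $k$. For the protocol of [1] and for ours, Lemma 3 shows that $e_{wc}=e_{ss}$.

## IV. Differentially Private Formation Control

We first reduce the design to one scalar filtering problem per agent, and then solve those problems.

### A. Formation Control as Noise Shaping

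Agent $j$ transmits $\tilde x_j(k)=x_j(k)+v_j(k)$, with $v_j$ as in Lemma 1. It chooses an absolutely summable real sequence $c_j$, called its *filter*, and applies

$$u_j(k)=\gamma\sum_iw_{ij}\big(\tilde x_i(k)-x_j(k)\big)+\sum_{t=0}^kc_j(t)\,\hat v_j(k-t),\tag{6}$$

where $\hat v_j(k)=v_j(k)-p_j^kv_j(0)$. Since $v_j=\tilde x_j-x_j$, this is an implementation, and it is private by Lemma 1. The choice $c_j=0$ is the protocol of [1].

The term $p_j^kv_j(0)$ has no effect in steady state. It ensures that, in the model of [1], even an eavesdropper who knows the control law gains nothing from the filters.

**Lemma 2.** Let $n=0$. Run (6) and the protocol of [1] with the same $x(0)$ and the same noise. Each transcript is a causal linear function of the other, by a map that does not depend on $x(0)$. Any estimate of a state from one full transcript yields an estimate with identical error from the other.

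*Proof.* Put $\iota_j(k)=v_j(k+1)-p_jv_j(k)$. By (4) and (6),

$$\tilde x_j(k+1)=(P\tilde x(k))_j+\iota_j(k)+\sum_{t=0}^kc_j(t)\hat v_j(k-t).$$

Also $\hat v_j(0)=0$ and $\hat v_j(k+1)=p_j\hat v_j(k)+\iota_j(k)$. For any filters, these recursions put $(\tilde x(0),\dots,\tilde x(k))$ in linear bijection with $(\tilde x(0),\iota(0),\dots,\iota(k-1))$. The latter is common to both runs, which proves the first claim. The second follows because the difference of the two state trajectories equals the difference of the two transcripts. ■

**Remark 2.** When $n\ne0$, our privacy guarantee is the trajectory-level guarantee of Lemma 1. We make no separate claim about privacy of $n$.

Fix an agent $j$ and a time $t\ge0$. Define square-summable $\mathbb R^N$-valued sequences, equal to zero for $k\le t$, by

$$H_t(k)=P^{k-1-t}\Pi\mathbf e_j,\qquad F_t(k)=\gamma P^{k-1-t}\Pi a_j\qquad(k>t).$$

Norms of sequences are $\ell_2$ norms. Write $\mathrm{av}[\cdot]$ for the average over the unit circle $|z|=1$. On that circle, let

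$$s_j(z)=\|(I-zP)^{-1}\Pi\mathbf e_j\|^2=\sum_q\frac{\mu_j(q)}{|1-qz|^2}.$$

Here the inverse is taken on $\mathbf 1^\perp$, and $q$ ranges over the distinct eigenvalues of $P$ on that subspace. The weight $\mu_j(q)$ is the squared length of the projection of $\mathbf e_j$ onto the corresponding eigenspace. By (4),

$$\sum_q\mu_j(q)=1-\frac1N,\qquad\sum_q\mu_j(q)(q-p_j)^2=\gamma^2\|\Pi a_j\|^2\le r_j^2.\tag{7}$$

To a filter $c$ we associate $c(z)=\sum_tc(t)z^t$ and $\phi(z)=1-p_jz+z\,c(z)$.

**Lemma 3.** Under (6), $e_{ss}=e_{wc}=\frac1N\sum_j\sigma_j^2J_j(c_j)$, where

$$J_j(c)=\Big\|F_0+\sum_{t\ge0}c(t)H_t\Big\|^2=\mathrm{av}\big[|\phi|^2s_j\big]-\Big(1-\frac1N\Big).\tag{8}$$

*Proof.* Under (6), $u+\gamma Lx$ equals $\gamma Av$ plus the filter outputs. Hence $\xi$ depends only on $v$. When $n=0$ we have $\Pi x^\circ(k)\to0$, so $e_{ss}=e_{wc}$.

The terms $p_j^kv_j(0)$ pass through stable systems, so their contribution to $\xi(k)$ tends to zero in mean square. Without them, the impulse response from $v_j$ to $\xi$ is $y=F_0+\sum_tc_j(t)H_t$. Independence of the noises gives the first expression.

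By (4), the generating function of $y$ is

$$z(I-zP)^{-1}\Pi\big(\gamma a_j+c_j(z)\mathbf e_j\big)=\phi(z)(I-zP)^{-1}\Pi\mathbf e_j-\Pi\mathbf e_j.$$

The subtracted vector is the constant coefficient of the preceding term and has squared norm $1-1/N$. Parseval's identity gives the second expression. ■

The least value of $J_j$ is determined by the geometric mean of $s_j$. Define

$$R_j=\exp\big(\mathrm{av}[\ln s_j]\big)-\Big(1-\frac1N\Big).$$

**Lemma 4.** The minimum of $J_j$ is $R_j$, and it is attained by a stable rational filter $c_j^\star$.

*Proof.* The function $s_j$ is a ratio of strictly positive, even trigonometric polynomials. Fejér–Riesz factorization [14] gives a real rational $\phi^\star$, with no zeros or poles in $|z|\le1$, such that $\phi^\star(0)=1$ and $|\phi^\star|^2s_j$ is constant on the circle. The function $\ln|\phi^\star|$ is harmonic, so its average is zero and the constant is $\exp(\mathrm{av}[\ln s_j])$.

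For any filter, $\phi/\phi^\star$ is a power series with constant coefficient $1$. Thus $\mathrm{av}[|\phi/\phi^\star|^2]\ge1$, and (8) gives $J_j\ge R_j$. Equality holds for $c_j^\star(z)=(\phi^\star(z)-1+p_jz)/z$. ■

Computing $c_j^\star$ requires offline knowledge of the graph. The next filter requires only $\gamma$ and the weights at node $j$.

**Lemma 5.** Let $\theta=r_j/\sqrt{2-r_j^2}$ and $\beta=(1-\theta)/(1+\theta)$. The filter

$$c_j(z)=\frac{\theta p_j(1+\beta z^2)-(1-\beta)z}{1-\beta z^2}\tag{9}$$

satisfies $J_j(c_j)\le r_j\sqrt{2-r_j^2}$.

*Proof.* Drop the index $j$, and note that $\theta,\beta\in(0,1)$. Substitution gives

$$\phi(z)=(1-p'z)\psi(z),\qquad p'=(1-\theta)p,\qquad\psi(z)=\frac{1-z^2}{1-\beta z^2}.$$

On the circle, $|\psi|^2=\frac2{1+\beta}\operatorname{Re}\psi=(1+\theta)\operatorname{Re}\psi$. For $|q|<1$, the mean value property, Parseval's identity and the Poisson formula give, respectively,

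$$\mathrm{av}[\operatorname{Re}\psi]=1,\qquad\mathrm{av}\Big[2\operatorname{Re}\psi\,\operatorname{Re}\frac z{1-qz}\Big]=-\frac{(1-\beta)q}{1-\beta q^2},\qquad\mathrm{av}\Big[\frac{\operatorname{Re}\psi}{|1-qz|^2}\Big]=\frac1{1-\beta q^2}.$$

Expanding the squared modulus of $\frac{1-p'z}{1-qz}=1+\frac{(q-p')z}{1-qz}$, we obtain

$$\mathrm{av}\Big[\frac{|\phi|^2}{|1-qz|^2}\Big]=(1+\theta)\Big(1+\frac{(q-p')(\beta q-p')}{1-\beta q^2}\Big).$$

Since $(1+\beta)p'=2\beta p$ and $p'^2\le\beta p^2$, we have $(q-p')(\beta q-p')\le\beta(q-p)^2$. Also $1-\beta q^2\ge1-\beta$ and $\beta/(1-\beta)=(1-\theta)/(2\theta)$. Therefore

$$\mathrm{av}\Big[\frac{|\phi|^2}{|1-qz|^2}\Big]-1\le\theta+\frac{1-\theta^2}{2\theta}(q-p)^2.$$

Summing against $\mu(q)$ and using (7) and (8) gives $J\le\theta+\frac{1-\theta^2}{2\theta}r^2=r\sqrt{2-r^2}$. ■

### B. Solving Problem 1.1

**Theorem 1.** Let Assumption 1 hold and let $\sigma_j=\kappa(\delta_j,\epsilon_j)b_j$. The protocol (6) is $(\epsilon_j,\delta_j)$-differentially private for every agent $j$, and the following hold.

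(a) With the local filters (9),

$$e_{ss}=e_{wc}\le\frac1N\sum_j\kappa_j^2b_j^2\,r_j\sqrt{2-r_j^2}\le\frac{\sqrt2\,\gamma}N\sum_j\kappa_j^2b_j^2\Big(\sum_iw_{ij}^2\Big)^{1/2}.$$

(b) The least error over all filters is attained by the $c_j^\star$ and equals

$$e^\star:=\frac1N\sum_j\kappa_j^2b_j^2R_j.$$

(c) Let $r=d^{-1/2}$ for any integer $d\ge1$. There is a sequence of networks satisfying Assumption 1, with weights at most $1$, along which $r_j\to r$ and $R_j\to r\sqrt{2-r^2}$ uniformly in $j$. In particular, no choice of filters reduces the constant $\sqrt2$ in (a).

*Proof.* Privacy and parts (a) and (b) follow from Lemmas 1, 3, 4 and 5.

For (c), take $M\ge2$ copies of the complete bipartite graph $K_{d,d}$ with unit weights. Join every two copies of the same node by an edge of weight $\eta\le1$, and set $\gamma=1/(d+M\eta)$. The degree is $d+(M-1)\eta$, so Assumption 1 holds.

The Laplacian eigenvalues are sums of one of $0,d,2d$, with multiplicities $1,2d-2,1$, and one of $0,M\eta$, with multiplicities $1,M-1$. The graph is vertex-transitive, so each $\mu_j(q)$ is a multiplicity divided by $N=2dM$.

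As $\eta\to0$, we have $r_j\to r$. The eigenvalues $q$ approach $1$, $0$ and $-1$, with total weights $(1-1/M)r^2/2$, $1-r^2$ and $r^2/2$. For $z=e^{i\omega}\ne\pm1$, the limit of $s_j(z)$ is thus at least $1-1/M$ times

$$1-r^2+\frac{r^2/2}{|1-z|^2}+\frac{r^2/2}{|1+z|^2}=\frac{2-2(1-r^2)\cos2\omega}{|1-z^2|^2}.$$

For $0\le t\le1$, the geometric mean of $2-2t\cos2\omega$ is $1+\sqrt{1-t^2}$. The displayed function therefore has geometric mean $1+r\sqrt{2-r^2}$. Since $s_j\ge1/8$, Fatou's lemma applies to $\ln s_j$ and gives

$$\liminf_{\eta\to0}\,(R_j+1)\ge(1-1/M)\big(1+r\sqrt{2-r^2}\big).$$

Let $M\to\infty$, with $\eta\to0$ sufficiently fast. Lemma 5 supplies the matching upper bound. The claim about $\sqrt2$ follows by taking $d$ large. ■

**Corollary 1 (Homogeneous Privacy Parameters).** Suppose all agents use $(\epsilon,\delta,b)$ and all weights are at most $1$. Let $\bar\Delta$ be the average number of neighbors. With the filters (9),

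$$e_{ss}\le\kappa(\delta,\epsilon)^2b^2\min\Big\{\gamma\sqrt{2\bar\Delta},\ \sqrt{2\gamma},\ 1\Big\}.$$

*Proof.* In Theorem 1(a), use respectively Jensen's inequality, the bound $r_j^2\le\gamma^2d_j<\gamma$, and the bound $r\sqrt{2-r^2}\le1$. ■

**Remark 3.** Taking $c_j=0$ in Lemma 3 gives the exact error of the protocol in [1],

$$\frac\gamma N\sum_j\sigma_j^2\,a_j^T\big[L(2I-\gamma L)\big]^+a_j,\tag{10}$$

where $+$ denotes the pseudoinverse. Thus $e^\star$ is at most (10) on every network.

If $\gamma(\lambda_2+\lambda_N)\le2$, then $\lambda(2-\gamma\lambda)$ is smallest at $\lambda_2$ among the nonzero eigenvalues, so (10) is at most (2). For weights at most $1$, (2) is in turn at most (1). Both earlier bounds need some step-size condition beyond Assumption 1. Indeed, on a 4-cycle with weights $w$ and common variance $\sigma^2$, (10) equals $\gamma w\sigma^2/(8(1-2\gamma w))$. This diverges as $\gamma\uparrow1/d_{max}$, while (1) and (2) stay finite.

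**Remark 4.** A memoryless filter has $\phi=1-q_0z$ for some $q_0$, and then

$$J_j=\sum_q\mu_j(q)\frac{(q-q_0)^2}{1-q^2}.$$

The rule of [11] corresponds to $q_0=1$, for which $J_j\ge\frac12\sum_q\mu_j(q)(1-q)=\gamma d_j/2$. In the networks of Theorem 1(c), fixed positive weights approach both $q=1$ and $q=-1$ as $\eta\to0$. The error of the best memoryless filter therefore diverges there, while the bound (3) stays finite.

## V. Impossibility Results

We now address Problem 1.2 by comparing $e^\star$ with the worst-case error of an arbitrary implementation. For $0<\delta<1/4$, define

$$\underline\kappa(\delta,\epsilon)=\sup_{\ell,\alpha}\ \frac{\ell\sqrt{1-\alpha}}{\sqrt{2\ell\epsilon+2\ln(1/\delta^{(\ell)})}-Q^{-1}(2\delta^{(\ell)}/\alpha)}.\tag{11}$$

The supremum is over integers $\ell\ge1$ and numbers $\alpha$ with $4\delta^{(\ell)}\le\alpha<1$. The denominator is positive because $Q(y)\le e^{-y^2/2}$ for $y\ge0$.

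**Lemma 6.** For fixed $\epsilon$, we have $\underline\kappa(\delta,\epsilon)\ge(1-o(1))\kappa(\delta,\epsilon)$ as $\delta\to0$. There is also a universal $c_0>0$ such that $\underline\kappa^2\ge c_0\kappa^2$ whenever $\delta\le\min\{\epsilon^2,1/8\}$.

*Proof.* Let $\Gamma=\ln(1/\delta)$. For the first claim, take $\ell=\lceil\sqrt\Gamma\rceil$ and $\alpha=1/\Gamma$. Then $\ln(1/\delta^{(\ell)})=\Gamma-O(\sqrt\Gamma)$. Recall that $Q^{-1}(t)^2=2\ln(1/t)-O(\ln\ln(1/t))$ as $t\to0$. The squares of the two terms in the denominator of (11) are therefore both asymptotic to $2\Gamma$, and they differ by $2\ell\epsilon+O(\ln\Gamma)$. The quotient in (11) is thus asymptotic to $\sqrt{2\Gamma}/\epsilon$, as is $\kappa$.

For the second claim, let $\Gamma'=\ln\big(1+(e^\epsilon-1)/(8\delta)\big)\ge\epsilon$. Take $\alpha=1/2$ and $\ell=\lfloor\Gamma'/\epsilon\rfloor\ge\Gamma'/(2\epsilon)$. Then

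$$\delta^{(\ell)}\le1/8<\delta^{(\ell+1)}\le2e^\epsilon\delta^{(\ell)},$$

so the squared denominator is at most $4\Gamma'+6$. Since $\epsilon\ge\sqrt\delta$, we also have $\Gamma'\ge\ln(1+1/(8\sqrt\delta))$. Hence $1+\epsilon+\Gamma=O(\Gamma')$ and $\underline\kappa^2=\Omega((\epsilon+\Gamma)/\epsilon^2)$, with universal constants. Finally, $\kappa^2\le(K_\delta^2+2\epsilon)/\epsilon^2\le2(\Gamma+\epsilon)/\epsilon^2$. ■

### A. Reduction to One Agent

Consider an implementation with $e_{wc}<\infty$ and a horizon $T$. In the arguments below, asymptotic notation refers to $T\to\infty$ with everything else fixed.

Draw $X_1,\dots,X_N$ independently from $\mathcal N(0,TI_T)$, with coordinates indexed by $0,\dots,T-1$. Choose $x(0)=X(0)$ and $n(k)=X(k+1)-x(k)-u(k)$ for $k<T-1$. Then agent $j$ follows the trajectory $X_j$. Let $m$ be the transcript before time $T$.

For $x\in\mathbb R^T$, use the sequences $H_t,F_t$ of agent $j$ to define

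$$Y_j(x,m)=\sum_{t<T}\Big[\big(u_j(t;x,m)+\gamma d_jx(t)\big)H_t-x(t)F_t\Big].$$

Here $u_j(t;x,m)$ is the input that agent $j$ applies at time $t$ given trajectory $x$ and transcript $m$.

**Lemma 7.** The conditional mean $\bar Y_j(m)$ of $Y_j(X_j,m)$ given $m$ exists almost surely. Set it to zero where it does not exist, and define

$$W_j(x,m)=\bar Y_j(m)-Y_j(x,m),\qquad V_j=E\|W_j(X_j,m)\|^2.$$

Then $\sum_jV_j\le NTe_{wc}+o(T)$.

*Proof.* By (5) and $L\mathbf e_j=d_j\mathbf e_j-a_j$, the sequence $\Xi=\sum_jY_j(X_j,m)$ equals $\xi(k)$ for $k\le T$ and $P^{k-T}\xi(T)$ afterward. Thus $E\|\Xi\|^2\le NTe_{wc}+o(T)$.

The pairs consisting of $X_j$ and the seed of agent $j$ are initially independent. Reveal the messages one at a time. Given the earlier messages, each new message is a function of just one pair, so conditioning on it preserves independence. The vectors $Y_j(X_j,m)$ are therefore independent given $m$.

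Independent summands of a square-integrable vector are square integrable, by Fubini's theorem. Hence the conditional means exist and the conditional variances add, giving $\sum_jV_j\le E\|\Xi\|^2$. ■

Now fix an agent $j$ with $R_j>0$. We drop the index from $R_j$, $V_j$, $W_j$, $c_j^\star$ and the privacy parameters. The next lemma extracts a part of the error that no causal controller can alter.

**Lemma 8.** There are a lower triangular $T\times T$ matrix $C$ and a function $\Theta(x,m)\in\mathbb R^T$ with these properties:

1. $\|\Theta(x,m)\|\le\|W(x,m)\|$.
2. Entry $t$ of $\Theta(x,m)-C^Tx$ depends only on $m$ and $x(0),\dots,x(t-1)$.
3. The matrix $G=C^TC$ has $\operatorname{tr}G=TR$ and Frobenius norm $\|G\|_F=O(\sqrt T)$.

*Proof.* Let $B_t=F_t+\sum_{s\ge0}c^\star(s)H_{t+s}$, so that $\|B_t\|^2=R$. Varying one coefficient of the minimizer $c^\star$ in (8), and shifting in time, shows that

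$$\langle B_t,H_s\rangle=0\qquad\text{for }s\ge t.\tag{12}$$

Define the operator $Bx=\sum_{t<T}x(t)B_t$. Its columns are shifts of one nonzero, absolutely summable, one-sided sequence. Hence $B$ is injective, and its operator norm is bounded independently of $T$.

Take the Cholesky factorization $B^*B=CC^T$ and set $\Theta=C^{-1}B^*W$. Property 1 holds because $C^{-1}B^*$ has orthonormal rows. Property 3 holds because $G$ and $B^*B$ have the same eigenvalues.

For property 2, substitute the definition of $B_t$ into $W$ to get

$$W(x,m)=\bar Y_j(m)+Bx-\sum_{s\ge0}\omega_s(x,m)H_s.$$

The scalars $\omega_s$ are absolutely summable, and $\omega_s$ depends only on $m$ and the coordinates of $x$ up to time $s$. By (12), entry $t$ of $B^*W-CC^Tx$ depends only on $m$ and the coordinates before time $t$. Multiplication by the lower triangular matrix $C^{-1}$ preserves this property. ■

### B. Solving Problem 1.2

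**Theorem 2 (Impossibility Result).** Let Assumption 1 hold, and consider any implementation in the sense of Definition 3.

(a) If it is KL-private at level $\kappa_j$ for each agent $j$, then $e_{wc}\ge e^\star$. The protocol (6) with the filters $c_j^\star$ attains equality.

(b) If it is $(\epsilon_j,\delta_j)$-differentially private for each agent $j$, with $0<\delta_j<1/4$, then

$$e_{wc}\ge\frac1N\sum_j\underline\kappa(\delta_j,\epsilon_j)^2b_j^2R_j.$$

In particular, $e_{wc}\ge(1-o(1))e^\star$ as $\max_j\delta_j\to0$ with the $\epsilon_j$ fixed. Also, $e_{wc}\ge c_0e^\star$ whenever $\delta_j\le\min\{\epsilon_j^2,1/8\}$ for all $j$. Neither factor depends on the graph.

*Proof.* We may assume $e_{wc}<\infty$. By Lemmas 6 and 7, it suffices to bound $\liminf_TV/T$ for each agent with $R>0$. We must show that it is at least $\kappa^2b^2R$ in case (a) and at least $\underline\kappa^2b^2R$ in case (b).

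*A random perturbation.* Fix an integer $\ell\ge1$ and a number $0<\rho<\ell b$. Let $g\sim\mathcal N(0,I_T)$ and $\zeta\sim\mathcal N(0,1)$ be independent of each other and of all trajectories and seeds. Put

$$\eta=\frac\rho{\sqrt{TR}},\qquad h=\eta Cg.$$

Let $U$ be the upper triangular part of $\eta G$, including the diagonal. Lemma 8 gives

$$\tau:=\operatorname{tr}U=\rho\sqrt{TR},\qquad\|U\|_F=O(1).$$

The variable $\|h\|^2=\eta^2g^TGg$ has mean $\rho^2$ and variance $O(1/T)$. The variable $g^TUg$ has mean $\tau$ and variance $O(1)$, and $E\|Ug\|^2=O(1)$. Therefore the event

$$\mathcal T=\big\{\|h\|\le\ell b,\quad\|Ug\|\le T^{1/4},\quad g^TUg\ge\tau-T^{1/4}\big\}$$

has probability $1-o(1)$. It is invariant under $g\mapsto-g$.

*Two experiments.* Let $\mathbb P_1$ be the law of $(g,\zeta,X_j,m)$, and let $\mathbb P_0$ be the law of $(g,\zeta,X_j+h,m)$. In both, $m$ is generated from $X_j$. Denote a generic outcome by $(g,\zeta,x,m)$, and define

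$$f=\Theta(x,m)-Ug.$$

Under $\mathbb P_1$, the pair $(g,\zeta)$ is independent of $\Theta$, and $E_1\|\Theta\|^2\le V$.

Under $\mathbb P_0$, we have $C^Tx=C^TX_j+\eta Gg$. The matrix $\eta G-U$ is strictly lower triangular and $C$ is lower triangular. By Lemma 8, $f_t$ is then a function of $X_j$, $m$ and $g_0,\dots,g_{t-1}$. Integrating out $g_{T-1},\dots,g_0$ in turn gives

$$E_0\exp\big(-\lambda g^Tf-\tfrac12\lambda^2\|f\|^2\big)=1\qquad\text{for all }\lambda\in\mathbb R.\tag{13}$$

Privacy makes the two experiments close. Condition on $\zeta$ and on $g\in\mathcal T$. Under $\mathbb P_1$, we have $x\sim\mathcal N(0,TI)$ and the transcript is generated from $x$. Under $\mathbb P_0$, we have $x\sim\mathcal N(h,TI)$ and the transcript is generated from $x-h$.

The two Gaussian laws have divergence at most $\ell^2b^2/(2T)$, and hence total variation distance $o(1)$. For each $x$, the two generating trajectories are within distance $\ell b$. Averaging over the other agents' trajectories preserves either privacy inequality, by convexity.

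*Part (a).* Take $\ell=1$ and let $\mathbb P'=\mathbb P_1(\cdot\mid\mathcal T)$. The preceding comparison and the chain rule give

$$D_{KL}(\mathbb P'\|\mathbb P_0)\le-\ln\mathbb P_1(\mathcal T)+\frac{b^2}{2T}+\frac1{2\kappa^2}=\frac1{2\kappa^2}+o(1).$$

Under $\mathbb P'$, the vector $g$ is centered and independent of $\Theta$. Thus

$$E'[-g^Tf]\ge\tau-T^{1/4},\qquad E'\|f\|^2\le\big(\sqrt V+T^{1/4}\big)^2.$$

Apply the Donsker–Varadhan inequality $D_{KL}(\mathbb P'\|\mathbb P_0)\ge E'\Psi-\ln E_0e^\Psi$, with $\Psi$ the exponent in (13). Optimizing over $\lambda>0$ gives, for large $T$,

$$\frac1{2\kappa^2}+o(1)\ge\frac{(\tau-T^{1/4})^2}{2(\sqrt V+T^{1/4})^2}.$$

Hence $\liminf V/T\ge\kappa^2\rho^2R$, and we let $\rho\uparrow b$. Attainment follows from Theorem 1(b).

*Part (b).* Take any $\ell,\alpha$ allowed in (11), and put $y=Q^{-1}(2\delta^{(\ell)}/\alpha)\ge0$. Let $\nu>\liminf V/T$, and restrict to a sequence of horizons along which $V\le\nu T$. Set $\Lambda=\nu T/(1-\alpha)$. Markov's inequality gives $\mathbb P_1(\|\Theta\|^2\le\Lambda)\ge\alpha$. Define

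$$S=-g^Tf+\zeta\sqrt{(\Lambda-\|\Theta\|^2)_+},$$

$$\mathcal S=\mathcal T\cap\big\{\|\Theta\|^2\le\Lambda\big\}\cap\big\{S\ge y\sqrt\Lambda+\tau-T^{1/4}\big\}.$$

Under $\mathbb P_1$, given any $(x,m)$ with $\|\Theta\|^2\le\Lambda$, the variable $S-g^TUg$ has law $\mathcal N(0,\Lambda)$. Therefore

$$\mathbb P_1(\mathcal S)\ge\alpha Q(y)-o(1)=2\delta^{(\ell)}-o(1).$$

Under $\mathbb P_0$, integrating out $\zeta$ and then using (13) gives

$$E_0\exp\big(\lambda S-\tfrac12\lambda^2Z\big)=1,\qquad Z=\|f\|^2+(\Lambda-\|\Theta\|^2)_+.$$

On $\mathcal S$ we have $Z\le(\sqrt\Lambda+T^{1/4})^2=(1+o(1))\Lambda$. The ratio $\tau/\sqrt\Lambda=\rho\sqrt{(1-\alpha)R/\nu}$ does not depend on $T$. Markov's inequality, optimized over $\lambda>0$, yields

$$\mathbb P_0(\mathcal S)\le\exp\Big(-\tfrac12\big(y+\tau/\sqrt\Lambda\big)^2\Big)+o(1).$$

Since $\mathcal S\subseteq\mathcal T$, the comparison of the experiments and group privacy give

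$$\mathbb P_1(\mathcal S)\le e^{\ell\epsilon}\,\mathbb P_0(\mathcal S)+\delta^{(\ell)}+o(1).$$

Combining these three estimates and letting $T\to\infty$, we find

$$\rho\sqrt{(1-\alpha)R/\nu}\le\sqrt{2\ell\epsilon+2\ln(1/\delta^{(\ell)})}-y.$$

Let $\rho\uparrow\ell b$ and $\nu\downarrow\liminf V/T$, and take the supremum over $\ell$ and $\alpha$. This gives $\liminf V/T\ge\underline\kappa^2b^2R$. ■

## VI. Network Design Guidelines

Suppose all agents use $(\epsilon,\delta,b)$, with $\sigma=\kappa(\delta,\epsilon)b$, and the error must not exceed a given $e_R>0$. Because Theorem 1(b) is an equality, it gives an exact condition on $\epsilon$ for the protocol (6).

**Corollary 2.** Let $\chi=b\big(\sum_jR_j/(Ne_R)\big)^{1/2}$. Some choice of filters achieves $e_{ss}\le e_R$ if and only if

$$\epsilon\ge K_\delta\chi+\chi^2/2.$$

*Proof.* The condition $e^\star\le e_R$ is equivalent to $1/\kappa\ge\chi$. Inverting the definition of $\kappa$ gives $\epsilon=K_\delta/\kappa+1/(2\kappa^2)$, which increases with $1/\kappa$. ■

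For the graphs considered in [1], let every edge have weight $w$.

**Corollary 3 (Complete Graph).** On the complete graph, $e^\star=0$ at every privacy level.

*Proof.* Take $c_j(z)=\gamma w$. Then $\gamma a_j+\gamma w\mathbf e_j=\gamma w\mathbf 1$, so $J_j=0$ by (8). ■

**Corollary 4 (Cycle, Line and Star Graphs).** On these graphs, the filters (9) give $e_{ss}\le2\gamma w\sigma^2$ for every $N$ and $\gamma$ satisfying Assumption 1.

*Proof.* The average number of neighbors is at most $2$. Apply Theorem 1(a) and Jensen's inequality. ■

**Remark 5.** On the cycle, $A=2wI-L$ and $\sum_{i\ge2}1/\lambda_i=(N^2-1)/(12w)$. For fixed $\gamma<1/(2w)$, the unfiltered error (10) is therefore

$$\frac{\gamma\sigma^2}N\sum_{i\ge2}\frac{(2w-\lambda_i)^2}{\lambda_i(2-\gamma\lambda_i)}=\frac{\gamma w\sigma^2N}6+O(1).$$

Thus no sharper analysis of the unfiltered protocol could give Corollary 4.

**Remark 6.** Table I of [1] uses $\delta=0.01$, $b=5$, $w=1$, $\gamma=10^{-4}$ and $e_R=100$. For $N=10^4$, it reports thresholds on $\epsilon$ of $159591$ for the cycle, $635752$ for the line and $0.8849$ for the star. By Corollary 4, the filtered protocol needs only $\kappa^2\le2\cdot10^4$, so $\epsilon=0.0165$ suffices for all three.

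## VII. Conclusions

Local feedback of privacy noise replaces the connectivity-dependent bounds of [1], [2] with a sharp bound in terms of each agent's own edge weights. It leaves the privacy mechanism and the mean dynamics unchanged. Among the implementations of Definition 3, the least worst-case error is exactly $e^\star$ under KL privacy. Under $(\epsilon,\delta)$-differential privacy it is asymptotic to $e^\star$ as $\delta\to0$ with $\epsilon$ fixed. We have not determined its exact value at fixed $(\epsilon,\delta)$, and our lower bound does not cover agents that share secret randomness.

## References

[1] C. Hawkins and M. Hale, "Differentially private formation control," arXiv:2004.02744, 2020.

[2] C. Hawkins and M. Hale, "Differentially private formation control: Privacy and network co-design," arXiv:2205.13406, 2022.

[3] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Foundations and Trends in Theoretical Computer Science*, vol. 9, 2014.

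[4] J. Le Ny and G. J. Pappas, "Differentially private filtering," *IEEE Transactions on Automatic Control*, vol. 59, no. 2, 2014.

[5] Z. Huang, S. Mitra, and G. Dullerud, "Differentially private iterative synchronous consensus," *ACM Workshop on Privacy in the Electronic Society*, 2012.

[6] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, vol. 81, 2017.

[7] Y. Ma, S. K. Spurgeon, T. Li, and B. Chen, "Can inherent communication noise guarantee privacy in distributed cooperative control?" arXiv:2601.07997, 2026.

[8] Z. Ren, L. Wang, D. Yuan, and G. Shi, "Differential privacy on affine manifolds: Geometrically confined privacy in linear dynamical systems," arXiv:2601.14725, 2026.

[9] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *Journal of Parallel and Distributed Computing*, vol. 67, 2007.

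[10] A. Jadbabaie and A. Olshevsky, "Scaling laws for consensus protocols subject to noise," arXiv:1508.00036, 2015.

[11] P. Frasca, R. Carli, F. Fagnani, and S. Zampieri, "Average consensus on networks with quantized communication," *International Journal of Robust and Nonlinear Control*, vol. 19, 2009.

[12] X. X. Zheng, W. Liu, X. Lou, S. Vlaski, and T. Y. Al-Naffouri, "Quantitative error feedback for quantization noise reduction of filtering over graphs," arXiv:2506.01404, 2025.

[13] M. A. Gerzon and P. G. Craven, "Optimal noise shaping and dither of digital signals," *87th Audio Engineering Society Convention*, 1989.

[14] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[15] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," *ACM Symposium on Theory of Computing*, 2014.

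[16] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *Journal of Computer and System Sciences*, vol. 68, 2004.

[17] Y. Wei, A. Bienstock, and A. Polychroniadou, "Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy," arXiv:2606.08681, 2026.

[18] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *Theory of Cryptography Conference*, 2016.
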